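# How Many Environments Does Causal Discovery Need under Gaussian Shifts with Unknown Single Targets?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many environments are needed to learn the direct causes of a response among $d$ covariates when each environment shifts one unknown, uniformly drawn covariate by a Gaussian amount and is repeated a fixed number of times. The models are linear Gaussian, with hidden confounding, bounded in-degrees, bounded variances and nondegenerate noise. Let $\lambda$ be the signal-to-noise ratio of one environment, which is proportional to the number of repetitions. For accuracy $\delta\in[1/d,1/\log d]$, the minimax number of environments has order
$$d^2\log d/\delta^2\quad\text{if }\lambda<1,\qquad\qquad d^{1+1/\lambda}\sqrt{\log d}/\delta^2\quad\text{if }\lambda>1.$$
At $\lambda=1$ our bounds differ by a factor $\log d$. The rates hold for paired and unpaired data, even with one repetition, and are attained in polynomial time. With at least two repetitions and edge weights of size at least $\delta$, we recover the whole observed graph at an extra cost of at most a factor $\log d$.

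Second-moment methods, including POLS and DPOLS, need order $d^2/\lambda^2$ environments. At a fixed shift variance they need order $d^{3/2}$ observations however the number of repetitions is chosen, whereas $d^{1+\epsilon}$ suffice for effects of constant size. We also give two models that are polynomially easier to distinguish from unpaired measurements than from equally many paired ones.

## Contributions from others

The three problems and the singletargets setting are from Hoffmann (2021), who attributes POLS and DPOLS to Jonas Peters and Niklas Pfister. After a change of parameters, the exponent $1+\min(1,1/\lambda)$ is the detection boundary for a univariate sparse mixture with inflated variance (Cai et al., 2011; Cai and Wu, 2014). The spherical mixture in the proof of Theorem 5 is a standard device, and underlies the square-root threshold for many weak instruments (see Mikusheva and Sun, 2022).

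Our first method uses the Stein-type statistic of Hyvärinen (1999) and Blanchard et al. (2006). Shrinking an instrument that is independent of the residual is an idea of Lindsay (1985), applied to sparse instruments by Zhao et al. (2018). That non-Gaussianity can replace repeated measurements goes back at least to Reiersøl (1950). Our second method draws on covariance differences (Rothenhäusler et al., 2015), Gaussian randomization before selection (Ma et al., 2023; Rasines and Young, 2023), and the use of acyclicity to label structural equations (Shimizu et al., 2006).

## 1 Introduction

Interventions can reveal causal relationships even when some variables are hidden and the intervention targets are unknown. Hoffmann (2021) studies this for random mean shifts that are shared by the repetitions of an experiment. His method DPOLS is consistent for two separate data sets when all covariates are shifted and their number is fixed. When each environment shifts a single covariate, he shows that the population version of DPOLS is correct if every covariate is targeted. He asks whether better methods exist for unpaired data, and how observations should be divided between environments and repetitions.

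The closest later work is by Schur et al. (2026). They give consistent estimators of sparse effects from unpaired data with many environments and few repetitions, again with a fixed number of covariates. Kumar et al. (2024) separate a fixed number of unknown single-node interventions with polynomially many samples, assuming no hidden variables. Zhao et al. (2018) gain efficiency from sparse instruments for a single exposure. These results leave open how the necessary number of environments grows with the number $d$ of covariates.

We answer this question for sparse linear Gaussian models with Gaussian shifts on uniformly drawn single targets. A given covariate is then shifted in a fraction $1/d$ of the environments, and we are not told which. A covariance matrix dilutes its signal by a factor $d$, which costs $d^2$ environments. One can instead look only at environments in which a shift appears to be exceptionally large. We show that this lowers the exponent when the signal-to-noise ratio $\lambda$ exceeds one, and that no method lowers it further. Repetitions therefore change the exponent of $d$, which equals $1+\min(1,1/\lambda)$.

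The lower bound holds even if the graph among the covariates and the observational distribution are known. The upper bound needs neither, and it does not need paired data. Section 3 contains the lower bounds and Section 4 the methods. Theorem 13 combines them.

## 2 Causal models

### 2.1 Structural causal models

Consider the structural causal model (SCM)
$$X:=BX+\varepsilon_X+W,\qquad Y:=\beta^\top X+\varepsilon_Y, \tag{1}$$
where $X\in\mathbb R^d$, the graph of $B$ is acyclic, and $W$ is a mean shift. The vector $(\varepsilon_X,\varepsilon_Y)\sim\mathcal N(0,\Omega)$ is independent of $W$. It includes the contributions of any number of hidden variables, so $\Omega$ need not be diagonal or sparse.

If $Y$ has children, substituting its assignment into theirs gives the form (1) without changing the parents or ancestors of $Y$. Our assumptions and the term *observed graph* refer to this form.

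**Definition 1.** Fix $s\ge1$ and $V\ge2$. The class $\mathfrak C_d$ consists of the models (1) such that

1. $\beta$ and each row of $B$ have at most $s$ nonzero entries;
2. $\Omega\succeq I/V$, and each observed variable has variance at most $V$ when $W=0$;
3. $\Omega_{jj}\le1$ for $j\le d$.

The last condition fixes the unit in which shifts are measured.

### 2.2 Problems we try to solve

In environment $k\in\{1,\dots,K\}$ the shift is $W^k=\nu\zeta_ke_{J_k}$, where $\nu>0$, the target $J_k$ is uniform on $\{1,\dots,d\}$, and $\zeta_k\sim\mathcal N(0,1)$. These variables are independent and unobserved. This is the singletargets setting with random targets. Repetitions within an environment share the shift and have independent noise. In each environment we observe one of the following.

- **Problem A (unpaired data).** $X$ in $n$ repetitions and $Y$ in $n$ other repetitions.
- **Problem B (truly separate data).** $(X,Y)$ in two sets of $n$ repetitions.
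- **Problem C (permuted separate data).** $(X,Y)$ in $n$ repetitions, which a method may permute.

Put $\lambda=n\nu^2$ in Problems A and C, and $\lambda=2n\nu^2$ in Problem B. Our rates are expressed through
$$K_d:=\begin{cases}d^2\log d,&\lambda<1,\\ d^{1+1/\lambda}\sqrt{\log d},&\lambda\ge1.\end{cases}$$

Unless stated otherwise, $s,V,n,\nu$ are fixed and $d$ is sufficiently large. The positive constants $c,C$ depend only on these fixed parameters and may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix.

### 2.3 A common form for the three problems

Let $u_j\in\mathbb R^{d+1}$ be row $j$ of $I-B$ followed by a zero, and let $v_b=(-b,1)$ for $b\in\mathbb R^d$. Let $T$ be the inverse of the matrix with rows $u_1,\dots,u_d,v_\beta$. For $j\le d$, its column $a_j$ contains the total effects of $X_j$ on $(X,Y)$. Its last column is $e_{d+1}$. The observational covariance matrix is $\Sigma^0=T\Omega T^\top$.

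Arrange the data of an environment in *rows* of length $d+1$, pairing arbitrarily in Problem A. Given the shift, the rows are independent $\mathcal N(\nu\zeta_ka_{J_k},\Sigma)$ vectors. In Problems B and C we have $\Sigma=\Sigma^0$. In Problem A, $\Sigma$ is $\Sigma^0$ with the covariances between $X$ and $Y$ set to zero. The sum of the rows, divided by the square root of their number, is
$$Z^k=\sqrt\lambda\,\zeta_ka_{J_k}+G^k,\qquad G^k\sim\mathcal N(0,\Sigma). \tag{2}$$
The deviations of the rows from their average are independent of $(J_k,\zeta_k,G^k)$, and their law depends only on $\Sigma$. We drop $k$ when discussing a single environment.

Call a vector *sparse* if it has at most $2s+2$ nonzero entries. Define $t(u)\in\mathbb R^d$ by $t_j(u)=u^\top a_j$.

**Lemma 2.** *For every model in $\mathfrak C_d$ and every sparse $u\in\mathbb R^{d+1}$:*

*(i) $c|u|^2\le u^\top\Sigma u\le C|u|^2$ and $|t(u)|\le C|u|$.*

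*(ii) If $u_{d+1}=0$, then $|u|\le C|t(u)|_\infty$.*

*(iii) $t(u_j)=e_j$, $t(v_\beta)=0$ and $u_j^\top\Sigma u_j\le1$. Moreover, $|u_j|,|v_\beta|\le C$ and $|a_j|_\infty\le V$.*

*Proof.* Since $\Sigma^0\succeq TT^\top/V$, each row of $T$ has norm at most $V$. Together with sparsity and the bound on the variances, this gives the upper bounds in (i).

Let $I$ be the support of $u$. The restriction of $T^\top u=(t(u),u_{d+1})$ to $I$ is $T_{II}^\top u_I$. In a causal order, $T_{II}$ is unit triangular. Its size and entries are bounded, so its inverse is bounded, and $|u|\le C|T^\top u|_\infty$. This proves (ii) and the lower bound in (i) for $\Sigma^0$. In Problem A, use $\Sigma\succeq\Sigma^0/2$.

The identities in (iii) follow from the definition of $T$, and $|u|\le C|T^\top u|_\infty$ then bounds $|u_j|$ and $|v_\beta|$. Finally, $u_j^\top\Sigma u_j=\Omega_{jj}$. ∎

## 3 Lower bounds

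In each lower bound, the competing models have the same observational distribution. The bounds therefore persist if any number of control observations is added.

### 3.1 Why do we need more than second moments?

**Definition 3.** Partition the rows into folds, in the same way in each environment, and stack the fold averages of environment $k$ into a vector $\Xi^k$. A *second-moment method* is a possibly randomized function of $\sum_k\Xi^k(\Xi^k)^\top$ and of the deviations of all rows from their fold averages.

OLS, POLS and DPOLS are second-moment methods. For example, let $\mathbf X^k$ be the covariate matrix of environment $k$, with average row $\bar x^k$ and matrix of deviations $\mathbf D^k$. For any permutation matrix $P^k$,
$$(\mathbf X^k)^\top P^k\mathbf X^k=n\bar x^k(\bar x^k)^\top+(\mathbf D^k)^\top P^k\mathbf D^k.$$
The other products decompose in the same way, using two folds in Problem B. The definition also covers every penalized or subset-selection procedure based on these products.

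**Example 4.** Let $H,N_1,N_Y$ be centred Gaussians of variance $1/2$, and let $N_2,\dots,N_d$ be standard Gaussians, all independent. Put $X_1:=H+N_1+W_1$ and $X_j:=N_j+W_j$ for $j\ge2$. Consider
$$\mathcal C_0:\ Y:=H+N_Y,\qquad\qquad\mathcal C_1:\ Y:=X_1-H+N_Y.$$
Both models belong to $\mathfrak C_d$, and $X_1$ is a parent of $Y$ only in $\mathcal C_1$. Without shifts, $X_1$ and $Y$ have unit variances and covariance $1/2$ in both models. In (2), the models differ only in $a_1$, which is $e_1$ or $e_1+e_{d+1}$. The quantity $a_1^\top\Sigma^{-1}a_1$ equals $4/3$ in both models for paired data. For unpaired data it equals $1$ in $\mathcal C_0$ and $2$ in $\mathcal C_1$.

**Theorem 5.** *Let $d$ exceed an absolute constant, and let $n,\nu$ be arbitrary, possibly depending on $d$. In any of the three problems, a second-moment method that identifies each of $\mathcal C_0$ and $\mathcal C_1$ with probability at least $3/4$ requires*
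$$K\ge\max\Big\{\frac d2,\ \Big(\frac d{52\lambda}\Big)^2\Big\}.$$

*Proof.* The deviations are independent of the fold averages and have the same law in both models. Hence the two laws of $\sum_k\Xi^k(\Xi^k)^\top$ must be at total variation distance at least $1/2$. They agree conditionally on target $1$ never occurring, so $K/d\ge1/2$.

After an invertible linear map common to both models, $\Xi^k$ equals $\zeta_k\mu_{J_k}$ plus a standard Gaussian vector. Only $\mu_1$ depends on the model, and $|\mu_1|^2\le2\lambda$. Condition on all targets and shifts, and suppose that target $1$ occurs. Let $D$ be the number of distinct targets.

Form the matrix with rows $\Xi^1,\dots,\Xi^K$. Its Gram matrix is unchanged by orthogonal transformations from the left. Rotate each group of rows with a common target so that only one row of the group has nonzero mean. For target $1$, this mean $\mu$ satisfies
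$$|\mu|^2\le\Lambda:=2\lambda\sum_{k:J_k=1}\zeta_k^2.$$
Collect this row and the $K-D$ centred rows in a block of $m=K-D+1$ rows. The remaining rows are independent of the block and have the same law in both models.

A uniformly random rotation turns the block into $\omega\mu^\top+\mathbf G$, where $\omega$ is uniform on the unit sphere of $\mathbb R^m$ and $\mathbf G$ is an independent standard Gaussian matrix. With $\omega'$ an independent copy of $\omega$, the $\chi^2$ divergence of this law from that of $\mathbf G$ is
$$\mathbb E\exp(|\mu|^2\omega^\top\omega')-1\le\exp\big(\Lambda^2/(2m)\big)-1.$$
Total variation is at most $\min(1,\frac12\sqrt{\chi^2})\le\Lambda/\sqrt m$. By the triangle inequality, the conditional laws of the two Gram matrices are within $2\Lambda/\sqrt m$.

It remains to bound $m$. The ratio $\mathbb ED/K=K^{-1}\sum_{k=0}^{K-1}(1-1/d)^k$ decreases in $K$. At $K=\lceil d/2\rceil$ it tends to $2(1-e^{-1/2})<0.8$. The Efron–Stein inequality gives $\operatorname{var}D\le K$, so $P(D>0.9K)\le100/K$. Since $\mathbb E\Lambda=2\lambda K/d$,
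$$\frac12\le\frac{100}K+\frac{4\lambda K/d}{\sqrt{0.1K}}\le\frac14+\frac{13\lambda\sqrt K}d.\qquad∎$$

### 3.2 A lower bound for all methods

We use the Gaussian integral
$$\chi^2\big(\mathcal N(\mu,1+h)\,\|\,\mathcal N(0,1)\big)=(1-h^2)^{-1/2}e^{\mu^2/(1-h)}-1,\qquad0\le h<1. \tag{3}$$

**Theorem 6.** *There is $\delta_0>0$, depending only on $\lambda$, with the following property. For $0<\delta\le\delta_0$, the class $\mathfrak C_d$ contains $d$ models with $B=0$ and $\beta=2\delta e_j$, $j=1,\dots,d$, such that in each of the three problems every rule for finding $j$ fails with probability at least $1/2$ in one of them, provided that*
$$K\le c\,\frac{d^{-16\delta^2}}{\delta^2}\cdot\begin{cases}K_d,&\lambda\ne1,\\K_d/\log d,&\lambda=1.\end{cases}$$

*Proof.* Put $b=2\delta\le1/4$. In model $j$, let
$$X_j:=H+N_j+W_j,\qquad Y:=bX_j-2bH+N_Y,$$
where $H$ and $N_j$ have variance $1/2$ and $N_Y$ has variance $1-b^2$. Each other covariate is its shift plus independent standard noise. Then $\Sigma=I$ in all three problems, and $\Omega\succeq(1-b)^2I\succeq I/2$. The vectors $Z^k$ are sufficient for $j$.

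Let $P_j$ be the law of $Z$ in model $j$, and let $P_0$ be its law when $b=0$. The covariate part $Z_X$ has the same law under all of these. Put $\theta=\lambda/(1+\lambda)$. Bayes' rule gives
$$\pi:=P(J=j\mid Z_X)=\frac{e^{\theta Z_j^2/2}}{\sum_{i\le d}e^{\theta Z_i^2/2}}\le\min\Big\{1,\frac{e^{\theta Z_j^2/2}}d\Big\}.$$
Given $Z_X$, the last coordinate of $Z$ is standard Gaussian under $P_0$. Under $P_j$ its conditional law is
$$(1-\pi)\,\mathcal N(0,1)+\pi\,\mathcal N(b\theta Z_j,\ 1+b^2\theta).$$

Let $\chi(Z_j)$ denote (3) with $\mu=b\theta Z_j$ and $h=b^2\theta$. Bounding the conditional Kullback–Leibler divergence by the conditional $\chi^2$ divergence yields
$$\mathrm{KL}(P_j\|P_0)\le\mathbb E[\pi^2\chi(Z_j)]=\frac1d\,\mathbb E[\pi\chi(Z_j)\mid J=j].$$
Given $J=j$, we have $Z_j=\sqrt{1+\lambda}\,x$ with $x$ standard Gaussian. Thus $\theta Z_j^2=\lambda x^2$, and (3) gives $\chi(Z_j)\le Cb^2(1+x^2)e^{2\lambda b^2x^2}$. Therefore
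$$\mathrm{KL}(P_j\|P_0)\le\frac{Cb^2}d\int_0^\infty\min\Big\{1,\frac{e^{\lambda x^2/2}}d\Big\}(1+x^2)\,e^{2\lambda b^2x^2-x^2/2}\,dx.$$

If $\lambda<1$ and $\delta_0$ is small, the integral is at most $C/d$. If $\lambda\ge1$, assume $4\lambda b^2\le1/2$ and split the integral at $x_0=\sqrt{2\log d/\lambda}$. The part above $x_0$ is at most $Cx_0d^{4b^2-1/\lambda}$. The part below $x_0$ is at most
$$d^{4b^2-1}\int_0^{x_0}(1+x^2)e^{(\lambda-1)x^2/2}\,dx\le\begin{cases}Cx_0\,d^{4b^2-1/\lambda},&\lambda>1,\\Cx_0^3\,d^{4b^2-1},&\lambda=1.\end{cases}$$

In every case, the assumption on $K$ gives $K\cdot\mathrm{KL}(P_j\|P_0)\le\frac14\log d$ when $c$ is small. By Fano's inequality, the average probability of finding $j$ is at most $(\frac14\log d+\log2)/\log d\le1/2$. ∎

### 3.3 Can unpaired data be better?

Hoffmann (2021) argues heuristically that losing the pairing can help. The next result shows that it can change the exponent for a particular pair of models. Problems A and C record each variable equally often, although Problem A uses twice as many repetitions to do so.

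**Proposition 7.** *Let $n\nu^2=2/3$. To identify each model of Example 4 with probability at least $3/4$, every method needs $K\ge cd^2$ in Problem C. In Problem A, $K\ge Cd^{7/4}\sqrt{\log d}$ suffices.*

*Proof.* In Problem C the vectors $Z^k$ are sufficient. The density of $Z$ relative to $\mathcal N(0,\Sigma)$ is $d^{-1}\sum_jL_j$, where $L_j$ is the likelihood ratio for target $j$. Each $L_j$ is at least $(1+\lambda)^{-1/2}$ for $j\ge2$, and only $L_1$ depends on the model. Let $P_*$ be the law obtained by replacing $L_1$ with $1$.

Since $\lambda a_1^\top\Sigma^{-1}a_1=8/9<1$, formula (3) shows that $L_1-1$ has bounded second moment under $\mathcal N(0,\Sigma)$. Both models therefore have $\chi^2$ divergence at most $C/d^2$ from $P_*$. By Pinsker's inequality, the laws of the two samples are within $C\sqrt K/d$ in total variation.

In Problem A, let $U=(Z_1+Z_{d+1})/\sqrt2$. Given $J\ne1$, it is standard Gaussian. Given $J=1$, its variance is $4/3$ in $\mathcal C_0$ and $7/3$ in $\mathcal C_1$. The event $U^2>\frac72\log d$ has probability of order $d^{-7/4}/\sqrt{\log d}$ in both models, and the difference of the two probabilities has the same order. By Chebyshev's inequality, counting these events distinguishes the models. ∎

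## 4 Novel methods

Our methods are given $s$, $V$ and $\lambda$. Let $\varphi$ be the standard Gaussian density and let $F(z)=2\int_z^\infty\varphi$. Since $e^{z^2/2}F(z)$ is decreasing,
$$F\big(\sqrt{z^2+x}\big)\le e^{-x/2}F(z),\qquad z,x\ge0. \tag{4}$$
We choose a threshold $r$, put $q=F(r)$, and choose a frequency $p_*$:
$$r=1,\quad p_*=1\quad\text{if }\lambda<1;\qquad\quad r=\sqrt{2\log d/\lambda},\quad p_*=2e^\lambda q/d\quad\text{if }\lambda\ge1.$$
In the second case $q\asymp d^{-1/\lambda}/r$.

### 4.1 Thresholded instruments: population case

Let $\psi(x)=\operatorname{sign}(x)(|x|-r)_+$ and $S=\mathbb EZZ^\top$. Define
$$p(u)=P(|u^\top Z|>r),\qquad m(u)=\mathbb E[\psi(u^\top Z)Z]-p(u)Su.$$
The variable $\psi(u^\top Z)$ serves as an instrument, and the second term corrects for its dependence on the noise. Every $u$ gives a valid equation for $\beta$, so we can search for good instruments without knowing the graph.

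**Proposition 8.** *For every $u$ we have $v_\beta^\top m(u)=0$. For every $j\le d$ there is a sparse $u^*$ with $c\le|u^*|\le C$ such that*
$$(u^*)^\top\Sigma v_\beta=0,\qquad p(u^*)\le p_*,\qquad m(u^*)=\kappa a_j\ \text{ for some }\kappa\ge cq/d.$$

*Proof.* Given $J=i$, the vector $Z$ has law $\mathcal N(0,\Sigma+\lambda a_ia_i^\top)$. Put $q_i(u)=P(|u^\top Z|>r\mid J=i)$. Gaussian integration by parts gives
$$\mathbb E[\psi(u^\top Z)Z\mid J=i]=q_i(u)\big(\Sigma u+\lambda t_i(u)a_i\big).$$
Since $S=\Sigma+(\lambda/d)\sum_ia_ia_i^\top$, it follows that
$$m(u)=\frac\lambda d\sum_{i=1}^dt_i(u)\big(q_i(u)-p(u)\big)a_i. \tag{5}$$
The first claim follows from $t(v_\beta)=0$.

For the second claim, set
$$w=u_j-\frac{u_j^\top\Sigma v_\beta}{v_\beta^\top\Sigma v_\beta}\,v_\beta,\qquad\gamma=w^\top\Sigma w,\qquad u^*=\frac w{\sqrt{\gamma+\lambda}}.$$
Then $w$ is sparse, $w^\top\Sigma v_\beta=0$, $t(w)=e_j$ and $\gamma\le u_j^\top\Sigma u_j\le1$. Lemma 2 gives the bounds on $|u^*|$.

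The conditional variance of $(u^*)^\top Z$ is $1$ when $J=j$, and is $\gamma/(\gamma+\lambda)\le1/(1+\lambda)$ otherwise. Hence $q_j(u^*)=q$. By (4), the other $q_i(u^*)$ have a common value $q_0\le qe^{-\lambda r^2/2}$. This gives $p(u^*)\le p_*$ and $q-q_0\ge cq$. By (5),
$$m(u^*)=\frac{\lambda(1-1/d)(q-q_0)}{d\sqrt{\gamma+\lambda}}\,a_j.\qquad∎$$

### 4.2 Thresholded instruments: finite data case

In this section and the next, assume that
$$K_d(\log d)^2\le K\le d^5. \tag{6}$$
Put $\Delta=\sqrt{p_*\log d/K}$ and $\eta=d\Delta/q$. The definitions and (6) give
$$\eta\asymp r\sqrt{K_d/K}\to0,\qquad Kp_*\ge c(\log d)^2,\qquad\frac{\log d}K+d^{-5}\le\frac{C\Delta}r,\qquad d^{-5}=o(p_*). \tag{7}$$

Let $\mathcal U$ be the set of sparse $u\in d^{-5}\mathbb Z^{d+1}$ with $1/R\le|u|\le R$. It has $d^{O(s)}$ elements. *Rounding* a sparse vector means rounding each entry to the nearest multiple of $d^{-5}$. We take the constant $R$ large enough that all rounded vectors used below lie in $\mathcal U$.

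Let $\hat S,\hat p,\hat m$ be obtained from $S,p,m$ by replacing expectations with averages over the environments. Call $u\in\mathcal U$ *admissible* if $\hat p(u)\le2p_*$. Let $\hat\beta$ be any $b$ with at most $s$ nonzero entries such that $v_b\in\mathcal U$ and
$$|v_b^\top\hat m(u)|\le C_1\Delta\Big(\frac1r+|u^\top\hat Sv_b|\Big)\quad\text{for all admissible }u. \tag{8}$$
Here $C_1$ is a sufficiently large constant. If no such $b$ exists, put $\hat\beta=0$. Enumeration takes $d^{O(s)}$ arithmetic operations.

The tolerance in (8) is smaller for instruments that are nearly uncorrelated with the residual. This is what gives the sharp power of $\log d$. The following lemma is proved in Appendix A.

**Lemma 9.** *With probability at least $1-d^{-2}$, the following statements hold. We have $|\hat S-S|_\infty\le C\sqrt{\log d/K}$. Every $u\in\mathcal U$ with $p(u)\le\frac32p_*$ is admissible. Every admissible $u$ satisfies*
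$$|\hat m(u)-m(u)|_\infty\le C\Delta,\qquad|v_\beta^\top\hat m(u)|\le C\Delta\Big(\frac1r+|u^\top\Sigma v_\beta|\Big).$$

**Theorem 10.** *Assume (6). In each of the three problems and for every model in $\mathfrak C_d$, with probability at least $1-d^{-2}$,*
$$|\hat\beta-\beta|\le C\sqrt{K_d/K}.$$

*Proof.* Work on the event of Lemma 9, and note that $Sv_\beta=\Sigma v_\beta$.

First let $b$ be the rounding of $\beta$. For admissible $u$, the entries of $\hat m(u)$ are bounded, so
$$|v_b^\top\hat m(u)|\le|v_\beta^\top\hat m(u)|+Cd^{-5},\qquad|u^\top\Sigma v_\beta|\le|u^\top\hat Sv_b|+1/r.$$
By (7), this $b$ satisfies (8) when $C_1$ is large enough.

Now let $b$ be any solution of (8). Fix $j$, take $u^*$ from Proposition 8, and let $u$ be its rounding. Since $\psi$ is $1$-Lipschitz, $\mathbb E[\psi(u^\top Z)Z]$ changes by at most $Cd^{-5}$ in each coordinate under rounding. The same holds for $p$, because the conditional standard deviations $\sigma$ lie in $[c,C]$ and the derivative of $\sigma\mapsto F(r/\sigma)$ is bounded there, uniformly in $r$. Hence $u$ is admissible, and
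$$|m(u)-\kappa a_j|_\infty+|u^\top\Sigma v_\beta|\le Cd^{-5}.$$
It follows that $|u^\top\hat Sv_b|\le C(1/r+|b-\beta|)$. Since $v_\beta^\top m(u)=0$,
$$v_b^\top m(u)=v_b^\top\hat m(u)-v_\beta^\top\hat m(u)-(v_b-v_\beta)^\top\big(\hat m(u)-m(u)\big).$$
Bound the first term by (8) and the other two by Lemma 9. This gives
$$\kappa\,|t_j(v_b-v_\beta)|=\kappa\,|v_b^\top a_j|\le C\Delta\big(1/r+|b-\beta|\big).$$

This holds for every $j$, with $\kappa\ge cq/d$. Lemma 2(ii) therefore yields $|b-\beta|\le C\eta(1/r+|b-\beta|)$. Since $\eta\to0$, we conclude that $|b-\beta|\le C\eta/r\le C\sqrt{K_d/K}$. ∎

### 4.3 Screened covariances: finding the ancestors

Assume now that each environment has at least two rows. The difference of its first two rows, divided by $\sqrt2$, is a vector $\xi\sim\mathcal N(0,\Sigma)$ independent of $(J,\zeta,Z)$. Put $\tau^2=1/(2r^2)$ and $\lambda'=\lambda(1-\tau^2)$, and define
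$$Z'=\sqrt{1-\tau^2}\,Z+\tau\xi,\qquad Z''=\tau Z-\sqrt{1-\tau^2}\,\xi.$$
Given the shift, these vectors are independent and both have covariance $\Sigma$. We select environments using $Z'$ and estimate covariances using $Z''$. In this section, $p$, $\hat p$ and admissibility refer to $Z'$.

Write $\hat{\mathbb E}$ for the average over environments. Let $\hat\Sigma=\hat{\mathbb E}\,\xi\xi^\top$, and put
$$\hat M(u)=\hat{\mathbb E}\big[1\{|u^\top Z'|>r\}(Z''Z''^\top-\hat\Sigma)\big],\qquad\hat M_0=\hat{\mathbb E}\,Z''Z''^\top-\hat\Sigma.$$
By conditional independence, their population versions are
$$M(u)=\frac{\tau^2\lambda}d\sum_iw_i(u)a_ia_i^\top,\qquad M_0=\frac{\tau^2\lambda}d\sum_ia_ia_i^\top,$$
where $w_i(u)=\mathbb E[\zeta^21\{|u^\top Z'|>r\}\mid J=i]$. Let $\sigma_i^2=u^\top\Sigma u+\lambda't_i(u)^2$. Regressing $\zeta$ on $u^\top Z'$ gives
$$w_i(u)=F(r/\sigma_i)+\frac{\lambda't_i(u)^2}{\sigma_i^2}\cdot\frac{2r}{\sigma_i}\,\varphi(r/\sigma_i). \tag{9}$$

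The next lemma is also proved in Appendix A.

**Lemma 11.** *With probability at least $1-d^{-2}$, every $u\in\mathcal U$ with $p(u)\le\frac32p_*$ is admissible, every admissible $u$ satisfies $|\hat M(u)-M(u)|_\infty\le C\Delta$, and $p_*|\hat M_0-M_0|_\infty\le C\Delta$.*

Let $\mathcal F$ consist of $p_*\hat M_0$ and of $\hat M(u)$ for all admissible $u$. Consider the vectors $v\in\mathcal U$ with $v_{d+1}=0$ and at most $s+1$ nonzero entries. We *accept* such a $v$ if some $a\in[-V,V]^{d+1}$ satisfies
$$|Mv-(v^\top Mv)a|_\infty\le C_2\Delta\quad\text{for all }M\in\mathcal F. \tag{10}$$
Here $C_2$ is a sufficiently large constant. For each coordinate of $a$, this only requires intersecting intervals. As we now show, the accepted vectors are approximately the structural equations.

**Theorem 12.** *Assume (6) and at least two rows per environment. Consider a model in $\mathfrak C_d$ in which all nonzero entries of $B$ and $\beta$ have absolute value at least $Cr\sqrt{K_d/K}$, for a sufficiently large $C$. Its observed graph can be recovered in $d^{O(s)}$ arithmetic operations with probability at least $1-2d^{-2}$.*

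*Proof.* Thresholding the estimator of Theorem 10 gives the parents of $Y$. For the other edges, work on the event of Lemma 11.

Each member of $\mathcal F$ is within $C\Delta$ of a matrix $M=\sum_i\kappa_ia_ia_i^\top$ with bounded entries. Such a matrix satisfies $Mu_j=(u_j^\top Mu_j)a_j$. Hence the rounding of every $u_j$ is accepted, with $a=a_j$.

Conversely, suppose that $v$ is accepted with the vector $a$, and write $t=t(v)$. Fix $j$, and put $\gamma=u_j^\top\Sigma u_j\le1$ and $u^*=u_j/\sqrt{\gamma+\lambda'}$. By (4) and (9), all $w_i(u^*)$ with $i\ne j$ equal a number
$$q_0\le qe^{-\lambda'r^2/2}=qe^{\lambda/4-\lambda r^2/2}.$$
In particular, $q_0\le p(u^*)\le p_*$. Since $2r\varphi(r)\ge r^2q$, formula (9) also gives $w_j(u^*)-q_0\ge cr^2q$. Therefore
$$M(u^*)-q_0M_0=\kappa a_ja_j^\top,\qquad\kappa\ge cq/d.$$

Rounding $u^*$ to $u$ changes $p$ and each $w_i$ by at most $Cd^{-5}$, by (9) and the argument used for Theorem 10. So $u$ is admissible, and $\hat M(u)-q_0\hat M_0$ is within $C\Delta$ of $\kappa a_ja_j^\top$. This matrix is a combination of two members of $\mathcal F$ with coefficients of absolute value at most one. The expression inside (10) is linear in $M$, so
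$$|t_ja_j-t_j^2a|_\infty\le C\eta\quad\text{for every }j. \tag{11}$$

Choose $h$ maximizing $|t_h|$. By Lemma 2, $c\le|t_h|\le C$. Let $j\ne h$. Taking the inner product of $u_j$ with the vector in (11) for index $h$ gives $|u_j^\top a|\le C\eta$. Doing the same for index $j$ gives $|t_j-t_j^2u_j^\top a|\le C\eta$, and hence $|t_j|\le C\eta$. By Lemma 2(ii),
$$|v-t_hu_h|\le C_3\eta$$
for a constant $C_3$. By assumption and (7), every nonzero entry of $t_hu_h$ exceeds $2C_3\eta$ in absolute value. Thus $\{i:|v_i|>C_3\eta\}=\{h\}\cup\operatorname{pa}(h)$.

We have obtained exactly the sets $\{j\}\cup\operatorname{pa}(j)$, without their labels. Start with $I=\emptyset$. Repeatedly choose a set with exactly one element outside $I$, label the set by that element, and add the element to $I$. If $I$ is closed under taking parents, that element must be $j$, since $j\in I$ would put the whole set inside $I$. So the label is correct and $I$ remains closed. A suitable set always exists: take the first node outside $I$ in a causal order. This recovers every parent set. ∎

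### 4.4 The number of environments and observations

We can now combine the upper and lower bounds.

**Theorem 13.** *Fix $s,V,n,\nu$ and one of Problems A, B and C. Let $d$ be sufficiently large and let $1/d\le\delta\le1/\log d$.*

*(a) If $K\ge CK_d/\delta^2$, a polynomial-time estimator satisfies $|\hat\beta-\beta|\le\delta$ with probability at least $1-1/d$ throughout $\mathfrak C_d$. If $K\le cK_d/\delta^2$ and $\lambda\ne1$, every estimator fails to achieve this accuracy with probability at least $1/2$ for some model. For $\lambda=1$, this lower bound holds with $K_d/\log d$ in place of $K_d$.*

*(b) The same bounds hold for recovering $\operatorname{pa}(Y)$ among the models whose nonzero $|\beta_j|$ are at least $\delta$.*

*(c) Suppose that there are at least two rows per environment and that all nonzero entries of $B$ and $\beta$ have absolute value at least $\delta$. Then the observed graph, and hence $\operatorname{anc}(Y)$, can be recovered in polynomial time with probability at least $1-1/d$. It suffices that $K\ge CK_d/\delta^2$ if $\lambda<1$, and that $K\ge CK_d\log d/\delta^2$ if $\lambda\ge1$.*

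*Proof.* The stated sample sizes satisfy (6), and surplus environments can be discarded. The upper bounds follow from Theorems 10 and 12. For (b), increase $C$ to obtain accuracy $\delta/3$ and threshold at $\delta/2$.

The lower bounds follow from Theorem 6, since $d^{-16\delta^2}\ge c$. The vectors $2\delta e_j$ are more than $2\delta$ apart, so accuracy $\delta$ would identify $j$. ∎

**Corollary 14.** *Fix $s,V,\nu$ and one of the three problems.*

*(a) Let $n$ be fixed and $K=\lceil d^\alpha\rceil$. An estimator of $\beta$ that is uniformly consistent over $\mathfrak C_d$ exists if $\alpha>1+\min(1,1/\lambda)$. None exists if $\alpha<1+\min(1,1/\lambda)$.*

*(b) Consider recovering $\operatorname{pa}(Y)$ with probability at least $3/4$ among the models whose nonzero $|\beta_j|$ are at least $1$. For every $\epsilon>0$, there is a fixed $n$ for which $Kn\le d^{1+\epsilon}$ suffices when $d$ is large. Every second-moment method needs $Kn\ge c\,d^{3/2}/\nu^2$, with $c$ absolute, however $n$ depends on $d$.*

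*Proof.* For (a), apply Theorem 13 with $\delta=1/\log d$, and Theorem 6 with a sufficiently small fixed $\delta$. For the first claim in (b), choose $n$ such that $\lambda>\max(1,2/\epsilon)$ and take $\delta=1/\log d$. For the second, Theorem 5 gives $K\lambda=\sqrt K\cdot\lambda\sqrt K\ge\sqrt{d/2}\cdot d/52$, and $\lambda\le2n\nu^2$. ∎

## 5 Discussion

In this setting, the exponent $2$ required by second-moment methods cannot be improved by any method when $\lambda\le1$. When $\lambda>1$, these methods lose a factor of $d^{1-1/\lambda}$ or more, up to logarithms. For the allocation of observations, Corollary 14 shows that a large constant number of repetitions can save almost a factor $d$ compared with a design in which $\lambda\le1$. Problems A and C have the same minimax rate in the range of Theorem 13 when $\lambda\ne1$, although Proposition 7 shows that they can differ polynomially on particular models.

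Three gaps remain. At $\lambda=1$, our bounds for $\beta$ differ by a factor $\log d$. For $\lambda\ge1$, we do not know whether the whole graph needs its additional logarithm. For $\lambda>1$ and a small fixed lower bound $\delta$ on the nonzero coefficients, we only locate the exponent for parent recovery between $1+1/\lambda-16\delta^2$ and $1+1/\lambda$.

Our proofs use Gaussian noise, Gaussian shifts and independently drawn uniform targets. In particular, the analyst is not told which environments share a target. The grid searches run in polynomial time for fixed $s$, but they are too large for practical use. Finding practical methods with the same exponent is a natural next step.

## Appendix A Concentration of the thresholded statistics

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Suppose that $\mathbb E|f|^\ell\le\ell!\,C^\ell\omega^2$ for all integers $\ell\ge2$. Then the average of $K$ independent copies of $f$ satisfies
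$$|\hat{\mathbb E}f-\mathbb Ef|\le C'\big(\omega\sqrt{x/K}+x/K\big) \tag{12}$$
with probability at least $1-2e^{-x}$. We take $x$ to be a large constant times $\log d$, which permits a union bound over all $d^{O(s)}$ statistics below.

*Proof of Lemma 9.* Each coordinate of $Z$ is a mixture of centred Gaussians with bounded variances. Thus (12) gives the bound on $\hat S-S$.

Since $Kp_*\ge c(\log d)^2$, the multiplicative Chernoff bounds hold simultaneously over $\mathcal U$ with probability $1-o(d^{-2})$. They show that $p(u)\le\frac32p_*$ implies admissibility, and that admissibility implies $p(u)\le4p_*$. It therefore suffices to treat the deterministic set of $u\in\mathcal U$ with $p(u)\le4p_*$.

Fix such a $u$, and put $U=u^\top Z$ and $Q=(U^2-r^2)_+$. Given $J$, the variable $U$ is centred Gaussian with variance in $[c,C]$. By (4), $P(Q>y)\le p(u)e^{-cy}$ for $y\ge0$. Hence
$$\mathbb EQ^y\le C^y\,\Gamma(y+1)\,p_*,\qquad y\ge1. \tag{13}$$

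Let $v$ be a coordinate vector or $v_\beta$, and put
$$\rho=\max_i|\operatorname{cov}(U,v^\top Z\mid J=i)|\le C.$$
For $v=v_\beta$ we have $\rho=|u^\top\Sigma v_\beta|$. Given $J$, write $v^\top Z=\alpha U+g$, where $|\alpha|\le C\rho$ and $g$ is a centred Gaussian of bounded variance, independent of $U$. We have $|\psi(U)U|\le Q$ and $|\psi(U)|\le\min(Q/r,\sqrt Q)$. For $\ell\ge2$, it follows that
$$|\psi(U)v^\top Z|^\ell\le C^\ell\big(\rho^2Q^\ell+r^{-2}Q^{1+\ell/2}|g|^\ell\big).$$
By (13) and the Gaussian moment bound $\mathbb E[|g|^\ell\mid J,U]\le C^\ell\ell^{\ell/2}$, the expectation is at most $\ell!\,C^\ell p_*(\rho+1/r)^2$. So (12) and (7) give
$$\big|(\hat{\mathbb E}-\mathbb E)[\psi(U)v^\top Z]\big|\le C\Delta(\rho+1/r).$$

For the correction term, (12) gives $|\hat p(u)-p(u)|\le C\Delta$. Also $|u^\top Sv|\le\rho$ and $\sqrt{p_*}\le C/r$. For admissible $u$, therefore,
$$|\hat p(u)u^\top\hat Sv-p(u)u^\top Sv|\le C\Delta\rho+Cp_*\sqrt{\log d/K}\le C\Delta(\rho+1/r).$$
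Adding the last two bounds and using $v_\beta^\top m(u)=0$ proves the lemma. ∎

*Proof of Lemma 11.* The statements about admissibility, the bound $|\hat p(u)-p(u)|\le C\Delta$ and (13) hold as above with $U=u^\top Z'$. Inequality (12) also gives
$$|\hat\Sigma-\Sigma|_\infty+|\hat M_0-M_0|_\infty\le C\sqrt{\log d/K}.$$
This proves the claim about $\hat M_0$, and gives $|\hat p(u)\hat\Sigma-p(u)\Sigma|_\infty\le C\Delta$ for admissible $u$.

Given $J$, the covariance of $U$ and $Z''_i$ is $\tau\sqrt{1-\tau^2}\,\lambda\,t_J(u)(a_J)_i$, which is at most $C/r$ in absolute value. Hence $Z''_i=\alpha_iU+g_i$, where $|\alpha_i|\le C/r$ and $g_i$ is, given $J$, a centred Gaussian of bounded variance independent of $U$. On the event $|U|>r$,
$$|Z''_iZ''_h|\le C(1+Q+g_i^2+g_h^2).$$
By (13), the variable $f=1\{|U|>r\}Z''_iZ''_h$ satisfies $\mathbb E|f|^\ell\le\ell!\,C^\ell p_*$. Inequality (12) and (7) bound its deviation by $C\Delta$, which proves the claim about $\hat M(u)$. ∎
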